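\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{indentfirst,amsmath,amsthm,amssymb,enumitem,algorithm,float}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp convergence and escape rates of a proximal algorithm for squared L1 over L2 regularized sparse recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the worst-case asymptotic rates of the proximal algorithm of Zhang, Chen, Li and Zhou for squared $L_1/L_2$ regularization, with the least squares or the robust least squares loss, on any closed hyperrectangle containing the origin. We first show that the objective has Kurdyka--\L{}ojasiewicz (KL) exponent $3/4$ in every dimension. No other positive power of $L_1/L_2$ admits a dimension-free exponent: for $p\neq2$ and $n>1+2/p$, we construct a least squares problem in $n$ variables, regularized by $(L_1/L_2)^p$, whose exponent at a strict local minimizer is at least $1-1/(2n-2)$. Next, under their condition on the initial point, and with the natural choice of subgradient for the robust loss, we prove a dichotomy. Either the iterates converge with error $O(k^{-1/2})$ and objective gap $O(k^{-2})$, or they escape to infinity with norm of exact order $k^{1/3}$ and objective gap of exact order $k^{-1/3}$. An explicit example attains the first pair of rates. Finally, for the unconstrained least squares model with almost any underdetermined data and a small regularization parameter, we find the exact initial objective value up to which convergence is guaranteed. Just above it, an open set of initial points escapes, although a global minimizer exists.
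\end{abstract}

\section{Introduction}
In compressive sensing, a sparse vector $x\in\R^n$ is to be recovered from a noisy observation $b\in\R^m$ of $Ax$, where $A\in\R^{m\times n}$ is known. The ratio $\|x\|_1^2/\|x\|_2^2$ is a scale-invariant lower bound for the number $\|x\|_0$ of nonzero entries. Zhang, Chen, Li and Zhou \cite{ZCLZ} use it as a regularizer in the model
\begin{equation}\label{model}
\min_{x\in\X\setminus\{0\}}\ \left\{F(x):=\lambda\frac{\|x\|_1^2}{\|x\|_2^2}+q(Ax-b)\right\},
\end{equation}
where $\lambda>0$ and $\X\ni0$ is a closed, possibly unbounded, hyperrectangle. We study two of their three loss functions.
\begin{itemize}
\item Gaussian noise: $q(y)=\frac12\|y\|_2^2$.
\item Robust compressed sensing: $q(y)=\frac12\min\{\|y-z\|_2^2:\|z\|_0\le r\}$ for an integer $0\le r<m$. The Gaussian loss is the case $r=0$.
\end{itemize}
The algorithm of \cite{ZCLZ}, recalled below as Algorithm \ref{alg}, is a soft-thresholding iteration with line search. By \cite[Theorem 5.2]{ZCLZ}, it converges to a critical point if $\X$ is bounded and
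\begin{equation}\label{init}
x^0\in\X\setminus\{0\},\qquad F(x^0)<\lambda+q(-b).
\end{equation}
That theorem gives no rate. It also excludes $\X=\R^n$, the setting of the experiments in \cite{ZCLZ}, where convergence is asserted only for bounded runs. We ask how far it can be improved in these two respects.

Rates are usually derived from a Kurdyka--\L{}ojasiewicz (KL) exponent \cite{AB,LP}. Zeng, Yu and Pong \cite{ZYP} obtained the exponent $1/2$ for minimizing $\ell_1/\ell_2$ subject to $Ax=b$, by a rule for objectives consisting of a single fraction. The exponent $3/4$ is known for quadratics on a sphere or a ball \cite{GLCY,JL}. Recently, Chen, Pan and Qi \cite{CPQ} extended it to piecewise linear-quadratic functions on the sphere, and Wu and Xia \cite{WX} to global and strict local minimizers of a quadratic on a smooth quadric. These last two works are the closest to ours. Since $\ip{s}{x}^2/\|x\|_2^2=\min\{\|z\|_2^2:\ip{z-s}{x}=0\}$, each smooth piece of \eqref{model} lifts to a quadratic on a quadric. However, this quadric is not a sphere, and a critical point of \eqref{model} need not minimize the lifted problems, so neither result gives an exponent for $F$. As for boundedness of the iterates, it is a common hypothesis in $\ell_1/\ell_2$ minimization \cite{TZX,WYRL,ZYP}, supported numerically in \cite{WYRL}. General results on unbounded gradient trajectories \cite{DJK,Gr} concern their limiting direction in continuous time.

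Our contributions are the following. First, we prove that $F$ has KL exponent $3/4$ for all data (Theorem \ref{thm:KL}). This is a property of the square alone. If the regularizer is $(\|x\|_1/\|x\|_2)^p$ with $0<p\ne2$, and $n>1+2/p$, the worst-case exponent is at least $1-1/(2n-2)$ (Theorem \ref{thm:p}). Next, we show that every run of Algorithm \ref{alg} satisfying \eqref{init} obeys one of two laws, where $F_\infty:=\lim_kF(x^k)$ (Theorem \ref{thm:main}):
\[
\begin{array}{lll}
\text{convergence:}&\|x^k-x^\star\|_2=O(k^{-1/2}),&F(x^k)-F_\infty=O(k^{-2});\\[2pt]
\text{escape:}&\|x^k\|_2\asymp k^{1/3},&F(x^k)-F_\infty\asymp k^{-1/3}.
\end{array}
\]
The exponents are universal, while the constants depend on the data and the run. Finally, we show that this cannot be strengthened. The convergent rates are attained at a unique global minimizer, for every choice of trial stepsizes (Theorem \ref{thm:slow}). For $r=0$ and $\X=\R^n$, escape occurs from an open set of initial points for almost every $(A,b)$ with $m<n$, provided that $\lambda\le\|b\|_2^2/(2m)$ (Theorem \ref{thm:escape}). The third loss of \cite{ZCLZ}, the Lorentzian norm, is left out because it has no dimension-free exponent; see the end of Section \ref{sec:KL}.

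Section \ref{sec:pre} fixes notation and recalls the algorithm. Section \ref{sec:KL} deals with KL exponents. The dichotomy is proved in Section \ref{sec:rates}, and its sharpness in Section \ref{sec:sharp}.

\section{Notation and preliminaries}\label{sec:pre}
From now on $\|\cdot\|$ is the Euclidean norm, and $P_L$ is the orthogonal projection onto a subspace $L$. The limiting subdifferential and the normal cone \cite{RW} are written $\partial$ and $N_\X$, and $\iota_\X$ is the indicator function. The letter $C$ stands for positive constants that may change from line to line. We write $a\asymp b$ if $a/b$ stays between two positive constants (for sequences, eventually). A function $\varphi$ has \emph{KL exponent} $\theta\in[0,1)$ at $\bar x$ if $(\varphi(x)-\varphi(\bar x))^\theta\le C\dist(0,\partial\varphi(x))$ whenever $x$ is near $\bar x$ and $\varphi(x)-\varphi(\bar x)$ is positive and small.

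\subsection{The smooth pieces of the objective}
Put $f(x):=\sqrt\lambda\|x\|_1$ and $c(x):=f(x)/\|x\|^2$. For a set $I$ of $m-r$ row indices, let $A_I,b_I$ consist of these rows, and define
\[
\psi_I(x):=\tfrac12\|A_Ix-b_I\|^2,\qquad F_I(x):=\frac{f(x)^2}{\|x\|^2}+\psi_I(x),\qquad G_I(x):=\dist(0,\partial F_I(x)).
\]
Both $F$ and $F_I$ are set to $+\infty$ outside $\X\setminus\{0\}$. Then $F=\min_IF_I$, and we call $I$ \emph{active} at $x$ if $F_I(x)=F(x)$. By continuity, a set that is active at a feasible point sufficiently near $\bar x\ne0$ is active at $\bar x$.

As in \cite{ZCLZ}, we rely on the identity behind the quadratic transform \cite{SY},
\begin{equation}\label{qt}
\frac{f(x)^2}{\|x\|^2}=2\bar cf(x)-\bar c^2\|x\|^2+\|x\|^2(c(x)-\bar c)^2\qquad(x\neq0,\ \bar c\in\R).
\end{equation}
As functions of $x/\|x\|^2$, both $c(x)$ and $c(x)^2x$ are positively homogeneous of degree one and Lipschitz on the unit sphere, hence globally Lipschitz. Thus there is $C_0$ such that
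\begin{equation}\label{lip}
|c(x')-c(x)|+\|c(x')^2x'-c(x)^2x\|\le C_0\Big\|\frac{x'}{\|x'\|^2}-\frac{x}{\|x\|^2}\Big\|=C_0\frac{\|x'-x\|}{\|x\|\|x'\|}
\end{equation}
for all $x,x'\neq0$. It follows that, for $x\in\X\setminus\{0\}$,
\begin{equation}\label{subdiff}
\partial F_I(x)=2c(x)\partial f(x)+N_\X(x)-2c(x)^2x+\nabla\psi_I(x).
\end{equation}
Indeed, \eqref{qt} and \eqref{lip} give this formula for the Fr\'echet subdifferential, and the right side has a closed graph over $\X\setminus\{0\}$. We call $x$ \emph{critical} if $G_I(x)=0$ for an active $I$. Such a point is also critical in the sense of \cite{ZCLZ}.

Partition each factor of $\X$ into $\{0\}$, its finite endpoints, and the remaining open intervals. The products of these sets are finitely many \emph{cells}, which partition $\X$. Fix a cell other than $\{0\}$, with affine hull $\mathcal M$ parallel to the subspace $L$. The vector $s:=\sqrt\lambda\sign(x)$ is constant on the cell, and at nonzero points of its closure $F_I$ equals
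\begin{equation}\label{piece}
\Phi(x):=\frac{\ip{s}{x}^2}{\|x\|^2}+\psi(x)
\end{equation}
with $\psi=\psi_I$. Projecting \eqref{subdiff} onto $L$ gives
\begin{equation}\label{proj}
\|P_L\nabla\Phi(x)\|\le G_I(x)\quad\text{for all $x$ in the cell}.
\end{equation}
This reduction to cells goes back to the projection formula of \cite{BDLS} and is also used in \cite{CPQ}.

\subsection{The proximal algorithm}
Algorithm \ref{alg} is the method of \cite[Section 4.1]{ZCLZ} written out for our losses. For $r>0$, that method selects a subgradient $z^k$ of $x\mapsto\frac12\|Ax-b\|^2-q(Ax-b)$ at $x^k$. We always take $z^k=A_{I^c}^T(A_{I^c}x^k-b_{I^c})$ for an active $I$, which is the only choice when the active set is unique. A \emph{run} is any sequence that the algorithm can generate.

\begin{algorithm}[H]
\caption{The proximal algorithm of \cite{ZCLZ} for model \eqref{model}}\label{alg}
\textbf{Step 0.} Fix $x^0\in\X\setminus\{0\}$, $0<\underline\alpha<\overline\alpha$, $\sigma>0$ and $\eta\in(0,1)$. Let $k=0$.

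\textbf{Step 1.} Put $c_k=c(x^k)$. Pick $I=I_k$ active at $x^k$ and a trial stepsize $\alpha\in[\underline\alpha,\overline\alpha]$.

\textbf{Step 2.} Compute $\widehat x=\operatorname{prox}_{2\alpha c_kf+\iota_\X}\big(x^k-\alpha(\nabla\psi_I(x^k)-2c_k^2x^k)\big)$. Replace $\alpha$ by $\eta\alpha$ and recompute until $\widehat x\neq0$ and
\[
F_I(\widehat x)+\tfrac12\|A_{I^c}(\widehat x-x^k)\|^2+\tfrac\sigma2\|\widehat x-x^k\|^2\le F(x^k).
\]
\textbf{Step 3.} Put $x^{k+1}=\widehat x$ and $\alpha_k=\alpha$, increase $k$ by one, and return to Step 1.
\end{algorithm}

Write $\Delta_k:=\|x^{k+1}-x^k\|$. The next lemma gives counterparts of the basic estimates of \cite{ZCLZ} without a compact level set.

\begin{lemma}\label{lem:basic}
Let $\overline F<\lambda+q(-b)$. There are $\delta,\alpha_{\min},C>0$ such that Algorithm \ref{alg} is well defined whenever $F(x^0)\le\overline F$, and every such run satisfies $\|x^k\|\ge\delta$, $\alpha_k\ge\alpha_{\min}$ and
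\begin{gather}
F(x^{k+1})\le F_{I_k}(x^{k+1})\le F(x^k)-\tfrac\sigma2\Delta_k^2,\label{desc}\\
G_{I_k}(x^{k+1})\le C\Delta_k.\label{rel}
\end{gather}
\end{lemma}
\begin{proof}
Since $F(x)\ge\lambda+q(Ax-b)$, the set $\{F\le\overline F\}$ lies in $\{\|x\|\ge\delta\}$ for some $\delta>0$. Suppose that $F(x^k)\le\overline F$, and put $g=\nabla\psi_I(x^k)-2c_k^2x^k$ and $d=\widehat x-x^k$. The definition of $\widehat x$ gives
\begin{equation}\label{prox}
2c_kf(\widehat x)+\ip{g}{d}+\frac{\|d\|^2}{2\alpha}\le2c_kf(x^k).
\end{equation}
As $\psi_I(x^k)\le\overline F$ and $\|x^k\|\ge\delta$, both $c_k$ and $g$ are uniformly bounded. Hence $\|d\|\le C\alpha$, and $\widehat x\ne0$ when $C\alpha<\delta$. Apply \eqref{qt} at $\widehat x$ with $\bar c=c_k$, and then use \eqref{lip}, \eqref{prox} and $\|\widehat x\|^2\ge\|x^k\|^2+2\ip{x^k}{d}$. This yields
\[
F_I(\widehat x)+\tfrac12\|A_{I^c}d\|^2\le F(x^k)-\Big(\frac1{2\alpha}-\frac{\|A\|^2}2-\frac{C_0^2}{\delta^2}\Big)\|d\|^2.
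\]
So all $\alpha$ below a fixed threshold are accepted. The acceptance test gives \eqref{desc}, and induction on $k$ applies. Finally,
\[
(x^k-x^{k+1})/\alpha_k-g\in2c_k\partial f(x^{k+1})+N_\X(x^{k+1}).
\]
Comparing with \eqref{subdiff} at $x^{k+1}$, and using \eqref{lip} and the boundedness of $\partial f$, we obtain \eqref{rel}.
\end{proof}

\section{KL exponent of model \eqref{model}}\label{sec:KL}
\subsection{A dimension-free exponent for the square}
We start with one smooth piece. The key fact is that its cubic Taylor term is a linear form times a quadratic form, and that convexity of the loss makes the quadratic factor nonnegative on the kernel of the Hessian.

\begin{proposition}\label{prop:smooth}
Let $\Phi$ be given by \eqref{piece}, with $s\in\R^n$ and a convex quadratic $\psi$. Let $L$ be a subspace and let $\ip{s}{\bar x}>0$. Then
\[
|\Phi(x)-\Phi(\bar x)|^{3/4}\le C\|P_L\nabla\Phi(x)\|\quad\text{for all $x\in\bar x+L$ near $\bar x$}.
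\]
\end{proposition}
\begin{proof}
We may assume $P_L\nabla\Phi(\bar x)=0$ and, after rescaling $x$, that $\|\bar x\|=1$. Put $c=\ip{s}{\bar x}$, $a=P_L(s-2c\bar x)$ and $\phi(h)=\Phi(\bar x+h)-\Phi(\bar x)$ for $h\in L$. Let $2Q\succeq0$ be the Hessian of $\psi$ along $L$, and put $B=Q-c^2\,\mathrm{Id}$. The identity \eqref{qt}, with $\ip{s}{x}$ in place of $f(x)$, gives
\begin{equation}\label{phi}
\phi(h)=\ip{h}{Bh}+\frac{w(h)^2}{\|\bar x+h\|^2},\qquad w(h):=\ip{a}{h}-c\|h\|^2.
\end{equation}
There is no linear term because $\nabla\phi(0)=0$. With $H:=B+aa^T$ and $Z(h):=c\|h\|^2+\ip{a}{h}\ip{\bar x}{h}$, expansion of \eqref{phi} yields
\begin{equation}\label{taylor}
\phi(h)=\ip{h}{Hh}-2\ip{a}{h}Z(h)+c^2\|h\|^4+O\big(|\ip{a}{h}|\,\|h\|^3+\|h\|^5\big).
\end{equation}

Let $K=\ker H\subseteq L$, and write $h=u+v$ with $u\in K$ and $v\in L\cap K^\perp$. We use the standard Lyapunov--Schmidt reduction (cf.\ \cite{Ch}). Near the origin, the equation $\nabla_v\phi(u+v)=0$ has a unique solution $v(u)$, which is analytic and $O(\|u\|^2)$. The reduced function $\chi(u):=\phi(u+v(u))$ satisfies
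\[
\|v-v(u)\|+\|\nabla\chi(u)\|\le C\|\nabla\phi(h)\|,\qquad|\phi(h)-\chi(u)|\le C\|v-v(u)\|^2,
\]
because $H$ is invertible on $L\cap K^\perp$ and $\nabla\chi(u)=\nabla_u\phi(u+v(u))$. It is therefore enough to prove the desired inequality for either $\phi$ or $\chi$. If $K=\{0\}$, we are done. Otherwise there are three cases.

\emph{Case 1: $a\perp K$.} Let $y\in L\cap K^\perp$ solve $Hy=a$. From \eqref{taylor} we get
\[
v(u)=c\|u\|^2y+O(\|u\|^3),\qquad\chi(u)=c^2(1-\ip{a}{y})\|u\|^4+O(\|u\|^5).
\]
If $\ip{a}{y}\neq1$, then $|\chi(u)|\asymp\|u\|^4$ and $\|\nabla\chi(u)\|\asymp\|u\|^3$, as required. If $\ip{a}{y}=1$, then $By=0$, and also $Bu=0$ for $u\in K$. The equation $w(u+ty)=t-c\|u\|^2-ct^2\|y\|^2=0$ has a solution $t(u)=O(\|u\|^2)$. By \eqref{phi}, both $\phi$ and $\nabla\phi$ vanish at $u+t(u)y$. Hence $v(u)=t(u)y$ and $\chi\equiv0$.

\emph{Case 2: $a\not\perp K$ and $Z>0$ on $K\setminus\{0\}$.} Now $\chi(u)=T(u)+O(\|u\|^4)$ with $T(u)=-2\ip{a}{u}Z(u)$. Let $0\ne u\in K$. If $\ip{a}{u}\ne0$, then $\ip{\nabla T(u)}{u}=3T(u)\neq0$. If $\ip{a}{u}=0$, then $\nabla T(u)=-2Z(u)P_Ka\neq0$. By homogeneity, $\|\nabla\chi(u)\|\asymp\|u\|^2$. Thus $|\chi|^{2/3}\le C\|\nabla\chi\|$, which is stronger than needed.

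\emph{Case 3: $Z(u)\le0$ for a unit vector $u\in K$.} From $\ip{u}{Hu}=0$ we have
\[
\ip{a}{u}^2=c^2-\ip{u}{Qu}\le c^2.
\]
So $Z(u)\le0$ forces $u=\pm\bar x$, $Q\bar x=0$ and $\ip{a}{\bar x}=-c$. Then $H\bar x=0$ gives $a=-c\bar x$. Write $x=\bar x+h=t\bar x+y$ with $y\in L$ and $y\perp\bar x$. Formula \eqref{phi} becomes
\[
\phi=\ip{y}{Qy}-\tau\|y\|^2,\qquad\tau:=c^2/\|x\|^2.
\]
The pair $(\tau,y)$ is a smooth coordinate system near $\bar x$, in which
\[
2|\phi|=|\ip{y}{\nabla_y\phi}|\le|\partial_\tau\phi|^{1/2}\|\nabla_y\phi\|.
\]
Hence $|\phi|^{2/3}\le C\|\nabla\phi\|$, and the proof is finished.
\end{proof}

\begin{theorem}\label{thm:KL}
For every $I$ and every $\bar x\in\X\setminus\{0\}$,
\begin{equation}\label{KL}
|F_I(x)-F_I(\bar x)|^{3/4}\le CG_I(x)\quad\text{for all $x\in\X$ near $\bar x$}.
\end{equation}
Moreover, $F$ has KL exponent $3/4$ at every point of $\X\setminus\{0\}$.
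\end{theorem}
\begin{proof}
Each $x\in\X$ near $\bar x$ lies in one of finitely many cells whose closures contain $\bar x$. For such a cell, $\mathcal M=\bar x+L$ and $\ip{s}{\bar x}=f(\bar x)>0$. So Proposition \ref{prop:smooth} and \eqref{proj} give \eqref{KL}.

For $F$ we argue as in the minimum rule of \cite{LP}. A Fr\'echet subgradient of $F$ is one of each active $F_I$. Passing to limits, every element of $\partial F(x)$ belongs to $\partial F_I(x)$ for some $I$ active at $x$. For $x$ near $\bar x$ this $I$ is also active at $\bar x$, and \eqref{KL} applies.
\end{proof}

\subsection{A lower bound for every other power}
Consider now
\[
F^{(p)}(x):=\lambda\Big(\frac{\|x\|_1}{\|x\|}\Big)^p+\frac12\|Ax-b\|^2.
\]
We will choose the spectrum of $A^TA$ so that the loss cancels the regularizer to high order along a curve. The tool is Gaussian quadrature, in the following classical form.

\begin{lemma}[see \cite{CF}]\label{lem:mom}
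Let $h_0,\dots,h_{2N-1}\in\R$. If the matrices $(h_{i+j})_{i,j=0}^{N-1}$ and $(h_{i+j+1})_{i,j=0}^{N-1}$ are positive definite, there are $\pi_i,\theta_i>0$ such that $\sum_{i=1}^N\pi_i\theta_i^j=h_j$ for $0\le j\le2N-1$.
\end{lemma}

\begin{theorem}\label{thm:p}
Let $\lambda>0$, $p>0$, $p\neq2$ and $n>1+2/p$. There exist an invertible $A\in\R^{n\times n}$, a vector $b\in\R^n$ and a strict local minimizer $x^\star$ of $F^{(p)}$ with positive entries, such that every KL exponent of $F^{(p)}$ at $x^\star$ is at least $1-\frac1{2n-2}$.
\end{theorem}
\begin{proof}
Put $N=n-1$ and $\gamma=p/(p+2)$. Since $\gamma\neq\frac12$ and $1<1/\gamma<n$, we can fix $\omega\in(1,n)$ with
\begin{equation}\label{omega}
(1-2\gamma)(\gamma\omega-1)>0.
\end{equation}
Set $\Lambda=\frac2p\omega^{1+p/2}$, $a_1=1-\omega(2\gamma-1)$ and $a_2=4\omega(1-\gamma)$. Then $a_1>0$: this is clear if $\gamma<\frac12$, and otherwise $\omega(2\gamma-1)<\omega\gamma<1$. Write $x=t\mathbf 1/\sqrt n+y$, where $\mathbf 1$ is the all-ones vector and $y\perp\mathbf 1$. We will choose a positive definite operator $Q$ on $\mathbf 1^\perp$ and $g\in\mathbf 1^\perp$, and work with
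\[
\Psi(t,y):=\Lambda t^p(t^2+\|y\|^2)^{-p/2}+a_1t^2-a_2t+\ip{y}{Qy}-2\ip{g}{y}.
\]
On the positive orthant $\|x\|_1=\sqrt n\,t$. There, up to a positive factor and an additive constant, $\Psi$ is a function $F^{(p)}$ with invertible $A$.

\emph{Step 1: a square root singularity.} For $t,\beta>0$, the convex function $v\mapsto\Lambda t^pv^{-p/2}+\beta v$ on $(0,\infty)$ is minimal at $V(t,\beta):=\omega t^{2\gamma}\beta^{\gamma-1}$, with value $\frac\omega\gamma(\beta t^2)^\gamma$. Define
\[
E(t,\beta):=\frac\omega\gamma(\beta t^2)^\gamma+(a_1-\beta)t^2-a_2t.
\]
With subscripts for partial derivatives, $E_\beta=V-t^2$, and at $(1,1)$ we have
\[
E_t=E_{tt}=0,\qquad E_{ttt}=4\omega(1-2\gamma)(1-\gamma),\qquad E_{t\beta}=2(\gamma\omega-1).
\]
By \eqref{omega}, $E_{ttt}/E_{t\beta}>0$ there. Thus, near $(1,1)$, the set $\{E_t=0\}$ is the graph of an analytic function $\beta(t)$ with a nondegenerate maximum at $t=1$. Parametrize it analytically as $(t(\xi),1-\xi^2)$, with $t(0)=1$ and $t'(0)\neq0$. The analytic function $\varphi(\xi):=E_\beta(t(\xi),1-\xi^2)$ has $\varphi(0)=\omega-1>0$ and $\varphi'(0)=E_{t\beta}t'(0)\ne0$. Reversing $\xi$ if necessary, we have $\varphi'(0)=-\kappa<0$. For $\beta$ slightly below $1$, put $t_\beta:=t(\sqrt{1-\beta})$ and $M(\beta):=E(t_\beta,\beta)$. Then $dt_\beta/d\beta\neq0$ and
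\begin{equation}\label{Mprime}
M'(\beta)=V(t_\beta,\beta)-t_\beta^2=\varphi\big(\sqrt{1-\beta}\big).
\end{equation}

\emph{Step 2: the Taylor coefficients of $M$ are moments.} Let $\beta_\star=1-\varepsilon$ with small $\varepsilon>0$, and $h_j=M^{(j+1)}(\beta_\star)/(j+1)!$. As $\varepsilon\downarrow0$,
\[
\varepsilon^{-1/2}\big(M'(\beta_\star+\varepsilon\zeta)-\varphi(0)\big)\to-\kappa\sqrt{1-\zeta}
\]
uniformly for complex $|\zeta|\le\frac12$. Comparing coefficients, we find $\varepsilon^{-1/2}h_0\to+\infty$ and, for $j\ge1$,
\[
\varepsilon^{j-1/2}h_j\to\frac{\kappa\,\Gamma(j-\frac12)}{2\sqrt\pi\,(j+1)!}=\frac{2\kappa}{3\pi}\int_0^1\theta^{j-3/2}(1-\theta)^{3/2}\,d\theta.
\]
The matrices of Lemma \ref{lem:mom} for $(h_j)$ are congruent to those for $(\varepsilon^{j-1/2}h_j)$. For the latter sequence, the second matrix converges to a positive definite Gram matrix. So does the block $i,j\ge1$ of the first matrix, whose $(0,0)$ entry tends to $+\infty$ while its other entries converge. Hence both are positive definite for small $\varepsilon$. Fix such an $\varepsilon$ with, in addition, $h_0<(n-1)t_{\beta_\star}^2$. This is possible because $h_0\to\omega-1$ and $t_{\beta_\star}\to1$.

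\emph{Step 3: the data.} Lower $h_{2N-1}$ by some $\delta>0$ so small that definiteness persists, and take $\pi_i,\theta_i$ from Lemma \ref{lem:mom}. In an orthonormal basis of $\mathbf 1^\perp$, set $Q=\operatorname{diag}(\beta_\star+1/\theta_i)$ and $g_i=\sqrt{\pi_i}/\theta_i$. For $\beta=\beta_\star+z$ with small $z$, the operator $Q-\beta$ is positive definite. Define
\[
y_\beta:=(Q-\beta)^{-1}g,\qquad\Theta(\beta):=\ip{g}{y_\beta}=\sum_{i=1}^N\frac{\pi_i}{\theta_i(1-\theta_iz)}.
\]
Then $\Theta'(\beta)=\|y_\beta\|^2$, and the coefficient of $z^{j+1}$ in $\Theta$ is $\sum_i\pi_i\theta_i^j$. Consequently,
\begin{equation}\label{match}
M(\beta)-\Theta(\beta)=\Psi_\star+\delta z^{2N}+O(|z|^{2N+1})
\end{equation}
for a constant $\Psi_\star$. Let $x^\star$ have coordinates $(t_{\beta_\star},y_{\beta_\star})$, and note that $\|y_{\beta_\star}\|^2=h_0$. Choose the basis so that $y_{\beta_\star}$ is a positive multiple of $(n-1,-1,\dots,-1)$. The smallest entry of $x^\star$ is then $t_{\beta_\star}/\sqrt n-\sqrt{h_0/(n(n-1))}>0$.

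\emph{Step 4: flatness.} Completing the square gives, for each $\beta$ near $\beta_\star$,
\begin{equation}\label{decomp}
\Psi(t,y)=E(t,\beta)-\Theta(\beta)+D_\beta(t,t^2+\|y\|^2)+\ip{y-y_\beta}{(Q-\beta)(y-y_\beta)},
\end{equation}
where $D_\beta(t,v):=\Lambda t^pv^{-p/2}+\beta v-\frac\omega\gamma(\beta t^2)^\gamma$. This function is nonnegative, and it vanishes together with its gradient on $v=V(t,\beta)$. By \eqref{Mprime} and \eqref{match},
\begin{equation}\label{defect}
t_\beta^2+\|y_\beta\|^2-V(t_\beta,\beta)=\Theta'(\beta)-M'(\beta)=O(|z|^{2N-1}).
\end{equation}
In particular $\Psi(x^\star)=\Psi_\star$. Every point near $x^\star$ has the form $(t_\beta,y)$ with $\beta$ near $\beta_\star$, and there \eqref{match} and \eqref{decomp} give
\[
\Psi(t_\beta,y)-\Psi_\star\ge\tfrac\delta2z^{2N}+C^{-1}\|y-y_\beta\|^2.
\]
So $x^\star$ is a strict local minimizer. Now differentiate \eqref{decomp} in $(t,y)$, with $\beta$ fixed, at $(t_\beta,y_\beta)$. Only $D_\beta$ contributes, and \eqref{defect} shows that $\|\nabla\Psi(t_\beta,y_\beta)\|=O(|z|^{2N-1})$. Any KL exponent $\theta$ at $x^\star$ must therefore satisfy $2N\theta\ge2N-1$.
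\end{proof}

Theorem \ref{thm:KL} also fails for the Lorentzian loss $q(y)=\sum_j\log(1+y_j^2)$, already when $n=1$ and the regularizer is constant. With $\vartheta_j=(2j-1)\pi/(2m)$, the real factorization of $1+(x-1)^{2m}$ gives
\[
\sum_{j=1}^m\log\Big(1+\frac{(x-1-\cos\vartheta_j)^2}{\sin^2\vartheta_j}\Big)=\log\big(1+(x-1)^{2m}\big)+\text{const},
\]
whose smallest KL exponent at $x=1$ is $1-1/(2m)$.

\section{Convergence and escape rates of Algorithm \ref{alg}}\label{sec:rates}
\subsection{A subgradient estimate at infinity}
For unbounded runs, the following lemma takes the place of the KL inequality.

\begin{lemma}\label{lem:inf}
Let $\nu<\lambda+q(-b)$. There is $\varepsilon>0$ such that, for every $I$ and every $x\in\X$ with $\|x\|\ge1/\varepsilon$ and $\nu\le F_I(x)\le\nu+\varepsilon$, both of the following hold:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $G_I(x)\ge\varepsilon/\|x\|^2$;
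\item $G_I(x)\ge\varepsilon/\|x\|$ or $F_I(x)-\nu\le1/(\varepsilon\|x\|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose not. Then there are a set $I$, a cell, and a sequence of points $x$ in that cell (we omit the index) such that, with $\rho=\|x\|$ and $G=G_I(x)$,
\[
\rho\to\infty,\qquad\nu\le F_I(x)\to\nu,\qquad\rho G\to0,
\]
and either $\rho^2G\to0$ or $\rho(F_I(x)-\nu)\to\infty$. We exclude both possibilities.

Let $\mathcal M,L,s,\psi,\Phi$ be as in \eqref{piece}, and put $W=L\cap\ker A_I$. Decompose $x=w+y$ with $w=P_Wx$, so that $y\in\mathcal M\cap W^\perp$ and $\psi(x)=\psi(y)$. On this affine space $\psi$ is strongly convex. Hence $y$ stays bounded, and $\psi$ has a unique minimizer $\bar y$ there. We have $\bar y\ne0$, since otherwise $F_I\ge\lambda+\frac12\|b_I\|^2\ge\lambda+q(-b)$ on the cell.

With $c=c(x)\asymp1/\rho$, we have
\[
\nabla\Phi(x)=\nabla\psi(y)+2c(s-cx),
\]
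where $s-cx$ is the projection of $s$ onto $x^\perp$ and $\nabla\psi(y)\perp W$. Project this onto $L\cap W^\perp$ and onto $W$. By \eqref{proj} and strong convexity, and with $\xi:=P_Ws-cw$,
\begin{equation}\label{yxi}
\|y-\bar y\|\le C(G+c)=O(1/\rho),\qquad\|\xi\|\le\frac G{2c}=O(\rho G).
\end{equation}
Next, $F_I(x)=\psi(y)+2c\ip{s}{x}-c^2\rho^2$ can be rewritten as
\[
F_I(x)=\|P_Ws\|^2-\|\xi\|^2+\psi(y)+2c\ip{s}{y}-c^2\|y\|^2.
\]
In the limit this gives $\nu=\|P_Ws\|^2+\psi(\bar y)$. Drop the term $-\|\xi\|^2$, and use the convexity of $\psi$ and $y-\bar y\in L\cap W^\perp$. We obtain
\begin{align*}
0\le F_I(x)-\nu&\le\ip{\nabla\psi(y)+2cs}{y-\bar y}+2c\ip{s}{\bar y}-c^2\|y\|^2\\
&=\ip{P_L\nabla\Phi(x)+2c^2y}{y-\bar y}+2c\ip{s}{\bar y}-c^2\|y\|^2\\
&=2c\ip{s}{\bar y}-c^2\|\bar y\|^2+o(\rho^{-2}).
\end{align*}
Thus $\rho(F_I(x)-\nu)$ is bounded. Since $\bar y\neq0$, the same inequality forces $\ip{s}{\bar y}>0$. Finally, $\ip{s-cx}{x}=0$ means that
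\[
-\ip{\xi}{w}=\ip{s}{y}-c\|y\|^2\to\ip{s}{\bar y}>0.
\]
The left side is $O(\rho^2G)$ by \eqref{yxi}. So $\rho^2G\not\to0$, a contradiction.
\end{proof}

\subsection{The dichotomy}
We need one elementary fact. If $e_k\downarrow0$ and $a,\beta>0$, then
\begin{equation}\label{rec}
e_k-e_{k+1}\ge ae_{k+1}^{1+\beta}\ \text{ for all large }k\quad\Longrightarrow\quad e_k=O(k^{-1/\beta}).
\end{equation}
Indeed, if no $e_k$ is zero, then $e_{k+1}^{-\beta}-e_k^{-\beta}\ge e_{k+1}^{-\beta}\big(1-(1+ae_{k+1}^\beta)^{-\beta}\big)$, and the right side tends to $a\beta$. We can now prove our main theorem on the algorithm.

\begin{theorem}\label{thm:main}
Let $\{x^k\}$ be a run of Algorithm \ref{alg} satisfying \eqref{init}, and let $F_\infty=\lim_kF(x^k)$. Exactly one of the following holds:
\begin{enumerate}[label=\textup{(\roman*)}]
\item the run converges to a critical point $x^\star$, with $\|x^k-x^\star\|=O(k^{-1/2})$ and $F(x^k)-F_\infty=O(k^{-2})$;
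\item the run escapes, with $\|x^k\|\asymp k^{1/3}$ and $F(x^k)-F_\infty\asymp k^{-1/3}$.
\end{enumerate}
In particular, \textup{(i)} holds whenever $\X$ is bounded.
\end{theorem}
\begin{proof}
Put $e_k=F(x^k)-F_\infty$. By \eqref{desc}, $e_k\downarrow0$ and $\frac\sigma2\Delta_k^2\le e_k-e_{k+1}$, so $\Delta_k\to0$.

Suppose first that the run has an accumulation point $x^\star$. Here we follow the usual KL argument \cite{AB,ABS}. By Lemma \ref{lem:basic}, $x^\star\ne0$, and so $F(x^\star)=F_\infty$. Take a small ball around $x^\star$. If $k$ is large and $x^k$ lies in this ball, then $I_k$ is active at $x^\star$, and \eqref{desc}, \eqref{KL} and \eqref{rel} give
\begin{equation}\label{key}
e_{k+1}^{3/4}\le\big(F_{I_k}(x^{k+1})-F_{I_k}(x^\star)\big)^{3/4}\le C\Delta_k.
\end{equation}
Since $\frac\sigma2\Delta_{k+1}^2\le e_{k+1}-e_{k+2}\le4e_{k+1}^{3/4}(e_{k+1}^{1/4}-e_{k+2}^{1/4})$, the arithmetic--geometric mean inequality yields
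\[
2\Delta_{k+1}\le\Delta_k+C(e_{k+1}^{1/4}-e_{k+2}^{1/4}).
\]
Summing, we get $\sum_{j=k}^{l}\Delta_j\le Ce_k^{1/4}$ as long as $x^k,\dots,x^l$ lie in the ball, with $C$ independent of $k$ and $l$. Starting from a large $k$ with $x^k$ close to $x^\star$, the run therefore never leaves the ball and has finite length. Hence $x^k\to x^\star$ and $\|x^k-x^\star\|\le Ce_k^{1/4}$ for large $k$. The limit is critical by \eqref{rel}, applied to a set $I$ that occurs infinitely often. By \eqref{key}, $e_k-e_{k+1}\ge C^{-1}e_{k+1}^{3/2}$ for large $k$. Now \eqref{rec} gives (i).

Suppose next that there is no accumulation point, so that $\rho_k:=\|x^k\|\to\infty$. For large $k$ we have $\rho_{k+1}\le2\rho_k$, and by \eqref{desc} Lemma \ref{lem:inf} applies with $\nu=F_\infty$, $I=I_k$ and $x=x^{k+1}$. Together with \eqref{rel}, it provides $a>0$ such that, for large $k$,
\begin{gather}
\Delta_k\ge a/\rho_{k+1}^2,\label{e1}\\
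\Delta_k\ge a/\rho_{k+1}\quad\text{or}\quad e_{k+1}\rho_{k+1}\le1/a.\label{e2}
\end{gather}
We claim that $e_k\rho_k\asymp1$. Put $C_1=4/(a\sigma)$. By \eqref{e1},
\[
\frac1{\rho_k}-\frac1{\rho_{k+1}}\le\frac{2\Delta_k}{\rho_{k+1}^2}\le\frac2a\Delta_k^2\le C_1(e_k-e_{k+1}).
\]
Summing from $k$ to infinity gives $e_k\rho_k\ge1/C_1$. For the upper bound, let $\zeta_k=e_k\rho_k\exp(C_1e_k)$. Under the first alternative of \eqref{e2},
\[
\log\frac{\rho_{k+1}}{\rho_k}\le\frac{\Delta_k}{\rho_k}\le\frac2a\Delta_k^2\le C_1(e_k-e_{k+1}),
\]
so $\zeta_{k+1}\le\zeta_k$. Under the second, $\zeta_{k+1}\le\exp(C_1e_0)/a$. Thus $\zeta_k$ is bounded, and the claim follows.

The claim and \eqref{e1} give $e_k-e_{k+1}\ge C^{-1}e_{k+1}^4$, whence $e_k=O(k^{-1/3})$ by \eqref{rec}. The Cauchy--Schwarz inequality then gives
\[
\sum_{j=2^i}^{2^{i+1}-1}\Delta_j\le\big(2^{i+1}e_{2^i}/\sigma\big)^{1/2}=O(2^{i/3}),
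\]
so $\rho_k=O(k^{1/3})$. Since $e_k\rho_k\ge1/C_1$, each of these two upper bounds implies the matching lower bound for the other quantity. This proves (ii).
\end{proof}

\section{Sharpness of Theorem \ref{thm:main}}\label{sec:sharp}
Throughout this section $r=0$, and we write $G$ for $G_I$. The parameters $\underline\alpha,\overline\alpha,\sigma,\eta$ are arbitrary but fixed. The results hold for every choice of trial stepsizes, including the safeguarded Barzilai--Borwein rule used in \cite{ZCLZ}.

\subsection{The convergent rates are attained}
\begin{theorem}\label{thm:slow}
Let $m,n\ge2$, $\lambda=1$, $\X=[-\frac32,\frac32]^n$ and
\[
Ax-b=(2x_1+2x_2-4,\ x_1-x_2,\ 0,\dots,0).
\]
Then $x^\star=(1,1,0,\dots,0)$ is the unique global minimizer of \eqref{model}. Every run that starts sufficiently near $x^\star$ with $x^0_1\ne x^0_2$ satisfies \eqref{init} and
\[
\|x^k-x^\star\|\asymp k^{-1/2},\qquad F(x^k)-F(x^\star)\asymp k^{-2}.
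\]
Moreover, $F$ has no KL exponent below $3/4$ at $x^\star$.
\end{theorem}
\begin{proof}
Put $t=(x_1+x_2)/2$ and $u=(x_1-x_2)/2$. Identity \eqref{qt} with $\bar c=1$ gives
\begin{equation}\label{sos}
F(x)-2=6(t-1)^2+2\sum_{j\le2}(|x_j|-x_j)+\sum_{j\ge3}|x_j|(2-|x_j|)+\|x\|^2(c(x)-1)^2.
\end{equation}
All terms are nonnegative on $\X\setminus\{0\}$, and they vanish together only at $x^\star$. Since $\lambda+q(-b)=9$, we may use Lemma \ref{lem:basic} with $\overline F=3$. The sets $\{F\le2+\varepsilon\}$ are compact for $\varepsilon\le1$ and shrink to $\{x^\star\}$. So the run stays in any prescribed neighborhood of $x^\star$ if it starts close enough. It converges to a critical point by Theorem \ref{thm:main}. By \eqref{KL} this point has value $2$, so it is $x^\star$. It remains to prove the lower bounds.

Let $e_k=F(x^k)-2$. As $\alpha_k\ge\alpha_{\min}$ and $c_k$ is near $1$, soft thresholding gives $x^k_j=0$ for $j\ge3$ and $k\ge1$. The first two coordinates stay in $(0,\frac32)$, so Step 2 reads
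\begin{equation}\label{dyn}
u_{k+1}=\big(1-2\alpha_k(1-c_k^2)\big)u_k,\qquad t_{k+1}=t_k-\alpha_k\big(8(t_k-1)+2c_k(1-c_kt_k)\big).
\end{equation}
By \eqref{sos}, $|c_k-1|\le\sqrt{e_k}$. Hence, with $C_2=6\overline\alpha$,
\begin{equation}\label{u}
|u_{k+1}|\ge(1-C_2\sqrt{e_k})|u_k|,
\end{equation}
and in particular $u_k\ne0$ for all $k$. For $k\ge1$ we have $c_k=t_k/(t_k^2+u_k^2)$. Therefore $0\le2c_k(1-c_kt_k)\le3u_k^2$ and
\begin{equation}\label{gap}
e_k=6(t_k-1)^2+\frac{2\big(t_k(t_k-1)+u_k^2\big)^2}{t_k^2+u_k^2}\asymp(t_k-1)^2+u_k^4,
\end{equation}
with absolute constants valid for all $k\ge1$.

We claim that $\zeta_k:=e_k/u_k^4$ is bounded. By \eqref{gap}, there is an absolute constant $C_3$ such that, for $k\ge1$, $\zeta_k\ge C_3$ implies $|t_k-1|\ge u_k^2$ and $e_k\le C_3(t_k-1)^2$. In that case \eqref{dyn} gives $\Delta_k\ge5\alpha_{\min}|t_k-1|$, and \eqref{desc} gives $e_{k+1}\le(1-\vartheta)e_k$ for a fixed $\vartheta\in(0,\frac12]$. Start so close to $x^\star$ that $1-C_2\sqrt{e_0}\ge(1-\vartheta)^{1/4}$. By \eqref{u}, we then have $\zeta_{k+1}\le\zeta_k$ if $\zeta_k\ge C_3$, and $\zeta_{k+1}\le2C_3$ otherwise. This proves the claim.

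Since $(1-z)^{-2}\le1+6z$ on $[0,\frac12]$, inequality \eqref{u} now gives
\[
u_{k+1}^{-2}\le u_k^{-2}+6C_2\sqrt{\zeta_k}\le u_k^{-2}+C.
\]
Thus $\|x^k-x^\star\|\ge|u_k|\ge C^{-1}k^{-1/2}$, and $e_k\ge C^{-1}k^{-2}$ by \eqref{gap}. Finally, if $F$ had a KL exponent below $\frac34$ at $x^\star$, it would have one $\theta\in(\frac12,\frac34)$. Then \eqref{desc}, \eqref{rel} and \eqref{rec} would give $e_k=O(k^{-1/(2\theta-1)})=o(k^{-2})$, which is false.
\end{proof}

\subsection{Escape for almost all underdetermined data}
We finally take $\X=\R^n$. The next assumption holds for Lebesgue almost every matrix with $m<n$, and so with probability one for a Gaussian matrix.

\begin{assumption}\label{ass}
We have $m<n$, any $m$ columns of $A$ are linearly independent, and $\ker A$ contains no nonzero vector with entries in $\{0,\pm1\}$.
\end{assumption}

The relevant quantity is the one bounded from below by the spherical section property in \cite{ZYP,ZCLZ}, namely
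\begin{equation}\label{mu}
\mu:=\min\{\|d\|_1:\ Ad=0,\ \|d\|=1\}.
\end{equation}

\begin{lemma}\label{lem:circuit}
Under Assumption \ref{ass}, problem \eqref{mu} has finitely many minimizers. Each has exactly $m+1$ nonzero entries, and $\mu^2<m+1$.
\end{lemma}
\begin{proof}
Let $d$ be a minimizer with support $S$. Suppose that the kernel vectors supported in $S$ form a space of dimension at least two. Then some nonzero $h$ in this space is orthogonal to $\sign d$. For small $t>0$ we have $\|d\pm th\|_1=\mu$, while one of $\|d\pm th\|$ exceeds $1$. This contradicts minimality. So the space is $\R d$, and $S$ determines $d$ up to sign. Independence of the columns gives $|S|=m+1$. Since $d$ is not parallel to $\sign d$, the Cauchy--Schwarz inequality $\mu^2\le|S|$ is strict.
\end{proof}

Along a suitable line of solutions of $Ax=b$ in the direction $d$, the objective tends to $\lambda\mu^2$ from below at one end and from above at the other. The first end gives a global minimizer, and the second traps the algorithm.

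\begin{theorem}\label{thm:escape}
Let $r=0$ and $\X=\R^n$, and let Assumption \ref{ass} hold. There is a hyperplane $\mathcal H\subset\R^m$ such that the following statements hold whenever $b\notin\mathcal H$ and $0<\lambda\le\|b\|^2/(2m)$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $F$ has a global minimizer, and $\min F<\lambda\mu^2<\lambda+q(-b)$;
\item every run with $F(x^0)\le\lambda\mu^2$ converges;
\item for every $\varepsilon>0$ there is a nonempty open set of points $x^0$, satisfying \eqref{init} and $F(x^0)<\lambda\mu^2+\varepsilon$, from which every run escapes as in Theorem \ref{thm:main}\textup{(ii)}.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a minimizer $d$ of \eqref{mu}, with support $S$. For $z\in\R^m$, let $Jz$ be the unique vector supported in $S$ with $Jz\perp d$ and $AJz=z$. The linear form $\ell(z):=\ip{\sign d}{Jz}$ is nonzero, because $\sign d$ is not parallel to $d$. Let $\mathcal H=\ker\ell$. Replacing $d$ by $-d$ if necessary, we may assume $\ell(b)>0$. Put $\nu=\lambda\mu^2$. By Lemma \ref{lem:circuit}, $\nu<\lambda(m+1)\le\lambda+q(-b)$.

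We use the following observation three times.
\begin{itemize}
\item[$(*)$] If $\|x^j\|\to\infty$ and $\limsup_jF(x^j)\le\nu$, then $F(x^j)\to\nu$, $Ax^j\to b$, and every accumulation point of $x^j/\|x^j\|$ is a minimizer of \eqref{mu}.
\end{itemize}
Indeed, $Ax^j$ is bounded, so these accumulation points lie in $\ker A$, where the regularization term alone is at least $\nu$.

For large $t$, the point $x=Jb-td$ satisfies $Ax=b$ and $\|x\|_1=t\mu-\ell(b)<\mu\|x\|$. So $\inf F<\nu$. Level sets below $\nu$ are bounded by $(*)$, and they are closed because they stay away from $0$. This gives (i). An escaping run with $F(x^0)\le\nu$ would have $F(x^k)\equiv\nu$ by $(*)$, contrary to Theorem \ref{thm:main}(ii). This gives (ii).

For (iii), choose $\delta>0$ such that $d$ is the only minimizer of \eqref{mu} within distance $2\delta$ of $d$. Consider the closed sets
\[
U_\tau:=\Big\{x:\ \|x\|\ge\frac1\tau,\ \ \Big\|\frac x{\|x\|}-d\Big\|\le2\delta,\ \ F(x)\le\nu+\tau\Big\}.
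\]
By $(*)$, we have $x/\|x\|\to d$ and $Ax\to b$ uniformly over $U_\tau$ as $\tau\downarrow0$. For $x\in U_\tau$, put $y=JAx$ and $h=x-y\in\ker A$. Since $y$ is bounded, for small $\tau$ both $x$ and $h$ have the signs of $d$ on $S$. They agree outside $S$. Hence
\[
\|x\|_1=\|h\|_1+\ell(Ax)\ge\mu\|h\|+\ell(Ax)\ge\mu\|x\|-\mu\Big\langle y,\frac x{\|x\|}-d\Big\rangle+\ell(Ax),
\]
where we used $\|h\|\ge\ip{h}{x}/\|x\|$ and $y\perp d$. For small $\tau$ the right side is at least $\mu\|x\|+\ell(b)/2$. With $\kappa=\lambda\mu\ell(b)$, we can therefore fix $\tau$ so that $\nu+\tau<\lambda+q(-b)$ and all $x\in U_\tau$ satisfy
\begin{equation}\label{trap}
\Big\|\frac x{\|x\|}-d\Big\|\le\delta,\qquad F(x)\ge\nu+\frac\kappa{\|x\|},\qquad G(x)>0.
\end{equation}
The last property follows from the second and Lemma \ref{lem:inf}(i).

Put $\overline\Delta=\sqrt{2(\nu+\tau)/\sigma}$, and choose $\tau'\in(0,\min\{\tau,\varepsilon\})$ with
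\[
\kappa/\tau'\ge\max\{1/\tau+\overline\Delta,\ 2\overline\Delta/\delta\}.
\]
Let $x^0\in U_\tau$ satisfy $F(x^0)<\nu+\tau'$. Since $F\ge0$, \eqref{desc} gives $\Delta_k\le\overline\Delta$ for all $k$. If $x^k\in U_\tau$, then $\|x^k\|\ge\kappa/\tau'$ by \eqref{trap}. Thus $\|x^{k+1}\|\ge1/\tau$, and the normalized iterate moves by at most $2\overline\Delta/\|x^k\|\le\delta$. So $x^{k+1}\in U_\tau$. The run stays in a closed set without critical points, and by Theorem \ref{thm:main} it escapes. Finally, $F(Jb+td)\to\nu$ as $t\to+\infty$. Hence, for large $t$, all points near $Jb+td$ are admissible choices of $x^0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AB} H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.}, 116:5--16, 2009.
\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.}, 137:91--129, 2013.
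\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.}, 18:556--572, 2007.
\bibitem{CPQ} Y. Chen, S. Pan, and A. Qi. Explicit KL exponents for PLQ functions on the sphere. arXiv:2611.32392, 2026.
\bibitem{Ch} R. Chill. On the \L{}ojasiewicz--Simon gradient inequality. \emph{J. Funct. Anal.}, 201:572--601, 2003.
\bibitem{CF} R. E. Curto and L. A. Fialkow. Recursiveness, positivity, and truncated moment problems. \emph{Houston J. Math.}, 17:603--635, 1991.
\bibitem{DJK} T. Do, A. Jentzen, and B. Kuckuck. On the gradient conjecture at infinity: finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211, 2026.
\bibitem{GLCY} B. Gao, X. Liu, X. Chen, and Y. Yuan. On the \L{}ojasiewicz exponent of the quadratic sphere constrained optimization problem. arXiv:1611.08781, 2016.
\bibitem{Gr} V. Grandjean. On the limit set at infinity of a gradient trajectory of a semialgebraic function. \emph{J. Differential Equations}, 233:22--41, 2007.
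\bibitem{JL} R. Jiang and X. Li. H\"olderian error bounds and Kurdyka--\L{}ojasiewicz inequality for the trust region subproblem. \emph{Math. Oper. Res.}, 47:3025--3050, 2022.
\bibitem{LP} G. Li and T. K. Pong. Calculus of the exponent of Kurdyka--\L{}ojasiewicz inequality and its applications to linear convergence of first-order methods. \emph{Found. Comput. Math.}, 18:1199--1232, 2018.
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem{SY} K. Shen and W. Yu. Fractional programming for communication systems, Part I: power control and beamforming. \emph{IEEE Trans. Signal Process.}, 66:2616--2630, 2018.
\bibitem{TZX} M. Tao, X.-P. Zhang, and Z.-H. Xia. On partly smoothness, activity identification and faster algorithms of $L_1$ over $L_2$ minimization. arXiv:2401.15405, 2024.
\bibitem{WYRL} C. Wang, M. Yan, Y. Rahimi, and Y. Lou. Accelerated schemes for the $L_1/L_2$ minimization. arXiv:1905.08946, 2019.
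\bibitem{WX} S. Wu and Y. Xia. Sharp gradient exponents for equality-constrained generalized trust-region subproblems. arXiv:2612.36926, 2026.
\bibitem{ZYP} L. Zeng, P. Yu, and T. K. Pong. Analysis and algorithms for some compressed sensing models based on L1/L2 minimization. \emph{SIAM J. Optim.}, 31:1576--1603, 2021.
\bibitem{ZCLZ} N. Zhang, H. Chen, Q. Li, and J. Zhou. An efficient proximal algorithm for squared L1 over L2 regularized sparse recovery. arXiv:2511.05255, 2025.
\end{thebibliography}
\end{document}
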